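# The Exact Efficiency of the Order-based Representation in Clique Covering of Random Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An order-based algorithm for the clique covering problem (CCP) searches over permutations of the vertices and sees the graph only through the coverings that a greedy decoder builds from them. Iterated greedy is the standard example. We determine, asymptotically, what this whole class of algorithms can achieve on the random graph $G(n,p)$, where $p\ge n^{-o(1)}$ is bounded away from 1. For each fixed $0\le\gamma\le1$, the best covering obtainable with $n^{\gamma+o(1)}$ calls of the decoder has

$$(1+o(1))\,\frac{n}{\max\{1+\gamma/2,\;2\gamma\}\,\log_{1/p}n}$$

cliques. Only decoder calls are counted, and the computation between them is unrestricted. In particular, after $n^{o(1)}$ calls every such algorithm is still a factor $2-o(1)$ from the optimum, and an asymptotically optimal covering requires $n^{1-o(1)}$ calls.

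**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** Clique Covering, Order-based Representation, Black-box Complexity, Iterated Greedy, Random Graphs

## 1. INTRODUCTION

Let $G=[V,E]$ be a graph on $n$ vertices. A *clique covering* is a partition of $V$ into classes that induce cliques, and the CCP asks for one with the least possible number $\vartheta(G)$ of classes. This is the same as coloring the complement of $G$.

*Greedy clique covering* (GCC) takes the vertices in a given order. It puts each vertex into the first class to all of whose members it is adjacent, and opens a new class if there is none. Chalupa [3] used GCC as a genotype-phenotype mapping and showed that some permutation is always mapped to an optimum. He searched for it with the iterated greedy (IG) heuristic of Culberson and Luo [8], which gave clear improvements on uniform random graphs. This leaves open how many permutations must be decoded before a good one can be found, by IG or by any other search strategy.

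We answer this question for $G=G(n,p)$ with $n^{-o(1)}\le p\le p_0<1$. Put $\ell=\log_{1/p}n$. One run of GCC gives classes of average size about $\ell$, and an optimal covering has classes of average size about $2\ell$. We prove that an algorithm which sees $G$ only through $n^{\gamma+o(1)}$ runs of GCC can reach average size about $\lambda(\gamma)\ell$, and no more, where

$$\lambda(\gamma)=\max\{1+\gamma/2,\;2\gamma\},\qquad 0\le\gamma\le1 .$$

The main part is the impossibility result. It holds for all choices of mutation, crossover, selection and population that use only the coverings seen so far. The matching algorithms use exhaustive search between the runs of GCC, so they are not polynomial-time.

## 2. RELATED WORK

For constant $p$, Grimmett and McDiarmid [14] showed that one greedy run uses $(1+o(1))n/\ell$ classes, and Bollobás [2] showed that the optimum is $(1+o(1))n/(2\ell)$. Order-based genetic algorithms [9] and IG [8] try to improve on a single run by changing the permutation. The runtime analyses of IG in [3, 4] concern particular operators on special or very sparse graphs. We count evaluations and allow every operator, as in the black-box complexity of Droste, Jansen and Wegener [10].

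Barriers at size $\ell$ are known for finding a single clique with the Metropolis process [5, 16] and with online algorithms [12]. Feige, Gamarnik, Neeman, Rácz and Tetali [11] studied algorithms that probe $n^\delta$ vertex pairs, for $\delta<2$. Further bounds in that model were given by Alweiss, Ben Hamida, He and Moreira [1] and by Csóka and Pongrácz [7].

These results do not cover order-based algorithms. Such algorithms revise their decisions, and a single run of GCC already involves $n^{2-o(1)}$ pairs. Moreover, an algorithm may concentrate its effort on a few very large cliques. For a covering, we have to bound the size of a typical class rather than the largest one.

Several of our tools have earlier sources. Stopping the search when a future clique is only partly known goes back to [6] and [1]. Describing sets through small subsets follows Kleitman and Winston [17]. The first algorithm in Section 6 uses the clique extraction of [2]. The second applies the idea of greedy growth followed by exhaustive search [11] to almost all classes at once.

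## 3. ORDER-BASED ALGORITHMS AND THEIR EFFICIENCY

### 3.1 The Model

An *order-based algorithm* knows $n$ and $p$ but has no direct access to $E$. In an *evaluation*, it submits a permutation of $V$ and receives the complete labeled covering produced by GCC. It may use random bits and unlimited memory and computation. At the end, it outputs a partition of $V$.

Throughout, $G=G(n,p)$, where $p=p(n)$ satisfies $n^{-o(1)}\le p\le p_0$ for a constant $p_0<1$. We write $L=\ln n$. Thus $\ell\to\infty$, $\ell=O(L)$ and $p^{x\ell}=n^{-x}$. "With high probability" (w.h.p.) refers to both $G$ and the random bits, and $n$ is always large enough.

The expected number of $t$-cliques is at most $(np^{(t-1)/2})^t$. Hence w.h.p. all cliques have at most $(2+o(1))\ell\le3\ell$ vertices. We often use the following Chernoff bound for a sum $X$ of independent indicators:

$$\Pr[X\ge x]\le 2^{-x}\quad\text{if } x\ge6\,\mathbb EX. \tag{1}$$

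### 3.2 The Trade-off Between Evaluations and Quality

**Theorem 1.**
Let $n^{-o(1)}\le p\le p_0<1$ and fix $\gamma\in[0,1]$.

(a) An order-based algorithm with at most $n^{\gamma+o(1)}$ evaluations w.h.p. does not output a clique covering of $G(n,p)$ with fewer than $(1-\eta)\,n/(\lambda(\gamma)\ell)$ classes, for any fixed $\eta>0$.

(b) Some order-based algorithm with at most $n^{\gamma+o(1)}$ evaluations w.h.p. obtains a clique covering with at most $(1+o(1))\,n/(\lambda(\gamma)\ell)$ classes.

Part (a) is proved in Sections 4 and 5, and part (b) in Section 6.

The idea behind (a) is that a rejection by GCC stays valid when edges are deleted. Consequently, a set whose edges are not all known yet is far more likely to be a slightly damaged clique than a true one. We show that above size $\lambda(\gamma)\ell$, apart from some exceptions, very few sets can be damaged cliques with most of their edges known. The exceptions cannot cover a significant part of $V$.

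## 4. NEAR-CLIQUES IN RANDOM GRAPHS

In Sections 4 and 5, fix $0<\gamma<1$ and $0<\varepsilon<1/20$, and put

$$\lambda=\lambda(\gamma),\qquad k=\lceil(\lambda+10\varepsilon)\ell\rceil\le3\ell,\qquad s=\lfloor\beta\ell\rfloor .$$

The constant $0<\beta\le\varepsilon/4$ is chosen so small that

$$\Pr[\mathrm{Bin}(j,p)\ge j-2s]\le n^{\varepsilon}p^{j}\qquad\text{for all }0\le j\le3\ell. \tag{2}$$

This is possible. For $j\le 2s$, the right side is at least 1. For larger $j$, the left side is at most $\binom j{2s}p^{j-2s}\le(3e/2\beta)^{2\beta\ell}n^{2\beta}p^j$, and $\ell=O(L)$.

A *near-clique* of a graph $H$ is a set in which each vertex is non-adjacent to at most $s$ others. Subsets of near-cliques are near-cliques. For $Z\subseteq V$, let $\Gamma_H(Z)$ be the set of vertices outside $Z$ that are adjacent in $H$ to all but at most $s$ vertices of $Z$. Finally, let

$$d_j=n^{2\varepsilon}\max\{n^{\gamma/2},\;n^{\gamma}p^j\}.$$

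### 4.1 Common Neighborhoods

**Lemma 1.**
With probability $1-e^{-\Omega(L^3)}$, the following hold for all $j\le3\ell$.

(a) Every $j$-set $Z$ satisfies $|\Gamma_G(Z)|\le6n^{1+\varepsilon}p^j+L^3$.

(b) For every $S$ with $|S|\le n^\gamma$, every family of pairwise disjoint $j$-sets $Z$ with $|\Gamma_G(Z)\cap S|\ge d_j$ has fewer than $n^{\gamma/2}$ members.

**Proof.**
Part (a) follows from (1), (2) and a union bound over $e^{O(L^2)}$ sets.

For (b), put $m=\lceil n^{\gamma/2}\rceil$ and fix $S$ and disjoint $j$-sets $Z_1,\dots,Z_m$. Let $X$ count the pairs $(i,w)$ with $w\in S\setminus\bigcup_h Z_h$ and $w\in\Gamma_G(Z_i)$. These events depend on disjoint sets of edges, and by (2),

$$\mathbb EX\le mn^{\gamma+\varepsilon}p^j\le md_jn^{-\varepsilon}.$$

Since $|\bigcup_h Z_h|\le d_j/2$, a violation of (b) implies $X\ge md_j/2\ge n^{\gamma+2\varepsilon}/2$. We apply (1) and sum over the $\exp(O(n^\gamma L^2))$ choices of the sets. $\square$

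### 4.2 Near-cliques That Are Too Large for Their Host Set

A typical set of $n^y$ vertices has no clique much larger than $2y\ell$. A set chosen by looking at $G$ may have such cliques. The next lemma shows that each of them contains a subset from a short list.

**Lemma 2.**
With probability $1-e^{-\Omega(L^3)}$, the following holds whenever $y\ge0$, $|S|\le n^y$ and $(2y+3\varepsilon)\ell\le t\le3\ell$. There is a list of $n^{o(\ell)}$ sets of size $s$ such that every near-clique of $G$ of size $t$ inside $S$ contains one of them. The bound on the length of the list is uniform in $y$, $S$ and $t$.

**Proof.**
A *box* is a sequence $S_1,\dots,S_j$ of at most $3\ell$ disjoint non-empty vertex sets of non-decreasing sizes.

*Step 1: families attached to a box.* We recursively define a family $\mathcal F_j\subseteq S_1\times\dots\times S_j$ and a set $R_j$ of vertex pairs between $S_j$ and $U=S_1\cup\dots\cup S_{j-1}$. The family $\mathcal F_0$ consists of the empty tuple.

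For a set $R$ of pairs between $S_j$ and $U$, let $\mathcal E(R)$ consist of all $(F,w)\in\mathcal F_{j-1}\times S_j$ such that

- $w\in\Gamma_G(F)$, and
- fewer than $s$ of the pairs between $w$ and $F$ belong to $R$.

Put $m=\lceil L^3\rceil|S_j|$. Let $R_j$ minimize $|\mathcal E(R)|$ subject to $|R|\le3\ell m$, with ties broken by a fixed rule, and let $\mathcal F_j=\mathcal E(R_j)$. Both objects depend only on the box and on the subgraph induced by $S_1\cup\dots\cup S_j$.

We claim that, with the required probability, all boxes satisfy

$$|\mathcal F_j|\le2M,\qquad\text{where } M=n^\varepsilon p^{j-1}|S_j|\,|\mathcal F_{j-1}|. \tag{3}$$

Fix a box and condition on the edges inside $U$. This fixes $\mathcal F_{j-1}$, which we may assume to be non-empty. Let $X$ count the sequences $(F_1,w_1),\dots,(F_m,w_m)$ with $(F_i,w_i)\in\mathcal E(R^{(i)})$ for all $i$. Here $R^{(i)}$ consists of all pairs between $w_h$ and $F_h$, for all $h<i$. We have $|R^{(i)}|\le3\ell m$. So if (3) fails, the minimality of $R_j$ leaves more than $2M$ choices at every step, and $X>(2M)^m$.

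On the other hand, fix a sequence in $(\mathcal F_{j-1}\times S_j)^m$. It can be counted only if each $w_i$ has at least $j-1-s$ pairs to $F_i$ outside $R^{(i)}$, and all but at most $s$ of these new pairs are edges. The sets of new pairs are disjoint for different $i$. By (2), the sequence is counted with probability at most $(n^\varepsilon p^{j-1})^m$. Hence $\mathbb EX\le M^m$, and (3) fails with probability at most $2^{-m}$.

There are $\exp(O(\sigma L^2))$ boxes whose last set has size $\sigma$. Summing over $\sigma\ge1$ proves the claim.

*Step 2: shrinking a box.* Assume (3), and consider a box $S_1,\dots,S_t$ inside $S$. Then

$$|\mathcal F_t|\le\big(2n^{y+\varepsilon}p^{(t-1)/2}\big)^t\le\big(n^{-\varepsilon/2+o(1)}\big)^t<1 ,$$

so $\mathcal F_t$ is empty. Let $K=\{v_1,\dots,v_t\}$ be a near-clique with $v_i\in S_i$. Take the least $j$ with $(v_1,\dots,v_j)\notin\mathcal F_j$. Then $R_j$ joins $v_j$ to at least $s$ other vertices of $K$. Put $\Delta=e^{\sqrt L}$. There are two cases.

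- If $v_j$ has degree at most $\Delta$ in $R_j$, we stop. We specify an $s$-subset of $K$ by naming $j$, the vertex $v_j$, and $s$ of its neighbors in $R_j$. There are at most $tn\Delta^s$ possibilities.
- Otherwise, we replace $S_j$ by the set of its vertices of degree greater than $\Delta$ in $R_j$. The new set contains $v_j$ and has size at most $3\ell m/\Delta\le|S_j|/\sqrt\Delta$. We sort the sets by size again and repeat Step 2.

Each of the $t$ sets can be replaced at most $2\sqrt L$ times, because it stays non-empty. A replacement is specified by the index $j$ alone. So one initial box leads to at most $\exp(O(\ell\sqrt L\ln L+L))$ subsets. This is $n^{o(\ell)}$, because $\ell\to\infty$.

*Step 3: initial boxes.* A uniformly random assignment of the vertices of $S$ to $t$ parts puts the vertices of a given $t$-set into different parts with probability $t!/t^t\ge e^{-t}$. Hence some collection of $O(e^ttL)=n^{o(\ell)}$ boxes does this for every $t$-subset of $S$. We take the union of their lists. $\square$

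We call $G$ *typical* if it satisfies the conclusions of Lemmas 1 and 2.

## 5. ANALYSIS OF ARBITRARY ORDER-BASED ALGORITHMS

### 5.1 Counting Almost Known Cliques

Let $A$ be a spanning subgraph of $G$. It will represent edges known to the algorithm. A set $Z$ of size $j\le3\ell$ is *rich* for $A$ if some non-empty $W\subseteq\Gamma_A(Z)$ induces in $A$ a subgraph of minimum degree at least $d_j$. A set is *ordinary* for $A$ if it has no rich subset. A set that is ordinary for $A$ is ordinary for every spanning subgraph of $A$.

**Lemma 3.**
Let $G$ be typical and let $A\subseteq G$ have maximum degree at most $n^\gamma$. Then every family of pairwise disjoint rich sets has at most $n^{1-\varepsilon}$ members, and the empty set is not rich.

**Proof.**
The empty set is not rich because $d_0>n^\gamma$. Let $Z_1,\dots,Z_r$ be disjoint rich sets of size $j$, with corresponding sets $W_1,\dots,W_r$. If $u\in W_i$, then at least $d_j$ neighbors of $u$ in $A$ lie in $\Gamma_G(Z_i)$. Apply Lemma 1(b) with $S$ equal to the neighborhood of $u$ in $A$. It shows that $u$ belongs to fewer than $n^{\gamma/2}$ of the sets $W_i$.

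Since $|W_i|\ge d_j\ge n^{\gamma/2+2\varepsilon}$, double counting gives $r\le n^{1-2\varepsilon}$. It remains to sum over $j\le 3\ell$. $\square$

**Lemma 4.**
Let $G$ be typical and $A\subseteq G$. There are at most $n^{o(\ell)}$ sets $K$ of size $k$ that are near-cliques of $G$, are ordinary for $A$, and contain at most $s^2$ pairs that are not edges of $A$. The bound is uniform in $G$ and $A$.

**Proof.**
Given $K$, delete the vertices that lie in more than $s$ of its pairs missing from $A$. The remaining set $K^+$ is a near-clique of $A$ with at least $k-2s$ vertices.

We describe a growing subset $Z\subseteq K^+$, starting with $Z=\emptyset$. Suppose that $|Z|=z\ell$ with $z<1+\varepsilon$, and let $Y=K^+\setminus Z$. Note that $Y\subseteq\Gamma_A(Z)\subseteq\Gamma_G(Z)$. We choose a set $S$, in one of at most $n$ ways given $Z$, such that for some $y\ge0$

$$|Y\setminus S|\le s+1,\qquad |S|\le n^y,\qquad z+2y\le\lambda+4\varepsilon. \tag{4}$$

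*Case 1: $z\ge1-\gamma/2$.* Take $S=\Gamma_G(Z)$. By Lemma 1(a), we may use $y=1+2\varepsilon-z$. Then $z+2y=2-z+4\varepsilon\le1+\gamma/2+4\varepsilon$.

*Case 2: $z<1-\gamma/2$.* The set $Z$ is not rich. By repeatedly removing a vertex of minimum degree, we can order $\Gamma_A(Z)$ so that each vertex has fewer than $d_{|Z|}$ later neighbors in $A$. Fix such an order for every $Z$. Let $u$ be the first vertex of $Y$ in this order, and let $S$ be the set of its later neighbors. Since $Y$ is a near-clique of $A$, we have $|Y\setminus S|\le s+1$. We may use $y=2\varepsilon+\max\{\gamma/2,\gamma-z\}$, and then

$$z+2y=4\varepsilon+\max\{\gamma+z,\;2\gamma-z\}\le4\varepsilon+\max\{1+\gamma/2,\;2\gamma\}.$$

This establishes (4) in both cases. The near-clique $Y\cap S$ has size

$$t\ge k-3s-1-z\ell\ge(\lambda+7\varepsilon-z)\ell\ge(2y+3\varepsilon)\ell .$$

We name $t$ and use Lemma 2 to name an $s$-subset of $Y\cap S$, which we add to $Z$. The whole round has $n^{o(\ell)}$ possible outcomes.

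After $O(1)$ rounds, $|Z|\ge(1+\varepsilon)\ell$. Since $K$ is a near-clique of $G$, all of $K\setminus Z$ lies in $\Gamma_G(Z)$. By Lemma 1(a), this set has at most $L^3+6$ vertices. So there are at most $(L^3+6)^k=n^{o(\ell)}$ ways to complete $K$. $\square$

### 5.2 Tests and Certified Edges

We now pass to a model that is stronger than the order-based one. A *test* consists of a vertex $w$ and a set $C\not\ni w$. Its answer says whether $w$ is adjacent to all of $C$. A positive answer *certifies* the edges between $w$ and $C$. A *transcript* is a finite sequence of tests with their answers. We identify a transcript $\mathcal T$ with the event that $G$ gives these answers.

**Lemma 5.**
Let $K$ be a $k$-set in which at least $s^2/2$ pairs are not certified by $\mathcal T$. Then

$$\Pr[\mathcal T\text{ and }K\text{ is a clique}]\le n^{-\beta^3\ell/13}\,\Pr[\mathcal T\text{ and }K\text{ is a near-clique}].$$

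**Proof.**
Split the uncertified pairs of $K$ greedily into $2k$ matchings, and let $D_0$ be the union of the $s$ largest. Then $D_0$ has maximum degree at most $s$, and $|D_0|\ge s^3/(4k)\ge\beta^3\ell^2/13$.

Suppose that $G$ satisfies $\mathcal T$ and that $K$ is a clique of $G$. For each $D\subseteq D_0$, the graph $G-D$ also satisfies $\mathcal T$, since no certified edge is deleted and negative answers stay negative. The set $K$ is a near-clique of $G-D$. The pair $(G,D)$ can be recovered from $G-D$, because $D$ is the set of non-edges in $K$. Finally, the total probability of the graphs $G-D$ is the probability of $G$ multiplied by

$$\sum_{D\subseteq D_0}\Big(\frac{1-p}{p}\Big)^{|D|}=p^{-|D_0|}\ge n^{\beta^3\ell/13}.\qquad\square$$

**Theorem 2.**
Let $n^{-o(1)}\le p\le p_0<1$, and fix $0<\gamma<1$ and $0<\varepsilon<1/20$. Consider a randomized algorithm that accesses $G(n,p)$ only by a finite number of adaptive tests. W.h.p., if it certifies at most $n^{1+\gamma-\varepsilon}$ edges, then the graph of certified edges has at most $4n^{1-\varepsilon}$ pairwise disjoint cliques of size $\lceil(\lambda(\gamma)+10\varepsilon)\ell\rceil$.

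**Proof.**
We may fix the random bits. Let $H_0\subset H_1\subset\cdots$ be the successive values of the graph of certified edges. There are at most $n^2$ of them, and $H_0$ has no edges.

We also maintain subgraphs $A_i\subseteq H_i$. Newly certified edges are considered one at a time, and an edge is kept unless one of its ends already has $\lfloor n^\gamma\rfloor$ kept edges. A vertex with that many kept edges is *saturated*. The graphs $A_i$ of kept edges increase with $i$ and have maximum degree at most $n^\gamma$.

Call a $k$-set $K$ *critical at stage $i$* if

- $K$ is ordinary for $A_i$,
- $A_i$ and $H_i$ agree on $K$, and
- between $s^2/2$ and $s^2$ pairs of $K$ are missing from $H_i$.

Fix $i$. The possible transcripts that end with the creation of $H_i$ are disjoint events, and each determines the critical sets. Sum Lemma 5 over these transcripts and their critical sets. The probability that some critical set is a clique of $G$ is then at most $n^{-\beta^3\ell/13}$ times the expected number of critical near-cliques. By Lemma 4, this is at most

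$$n^{-\beta^3\ell/13}\big(n^{o(\ell)}+n^k\Pr[G\text{ is not typical}]\big)=n^{-\Omega(\ell)}.$$

Since $\ell\to\infty$, we can sum over $i$. Thus w.h.p. $G$ is typical and no clique of $G$ is ever critical. Assume this from now on.

Let $H$ and $A$ be the final graphs. Suppose that a $k$-clique $K$ of $H$ has no saturated vertex and is ordinary for $A$. Then it satisfies the first two conditions above at every stage. Its number of uncertified pairs falls from $\binom k2>s^2$ to 0, and one test reduces this number by at most $k\le s^2/2$. So $K$ is critical at some stage, a contradiction.

Hence every $k$-clique of $H$ contains a saturated vertex or a rich set. If $H$ has at most $n^{1+\gamma-\varepsilon}$ edges, at most $3n^{1-\varepsilon}$ vertices are saturated. Lemma 3 completes the proof. $\square$

**Proof of Theorem 1(a).**
For $\gamma=1$, the claim follows from the bound $(2+o(1))\ell$ on clique sizes. Let $\gamma<1$.

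We use the observation underlying IG [8]: if the classes of a clique covering are listed consecutively, GCC returns at most as many classes. Indeed, by induction, the vertices of the $i$-th listed class receive labels at most $i$. At the cost of one more evaluation, it is therefore enough to consider coverings returned by GCC.

An evaluation can be simulated by tests that certify only the edges inside the resulting classes. W.h.p. there are at most $3\ell n$ such edges in each evaluation, and so at most $n^{1+\gamma+\varepsilon}$ in total. Apply Theorem 2 with $\gamma+2\varepsilon$ in place of $\gamma$, for small $\varepsilon$. In every returned covering, at most $4n^{1-\varepsilon}$ classes have $(\lambda(\gamma)+14\varepsilon)\ell$ or more vertices, and these classes cover $o(n)$ vertices. The number of classes is thus at least

$$\frac{n-o(n)}{(\lambda(\gamma)+14\varepsilon)\ell}.$$

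We choose $\varepsilon$ small in terms of $\eta$. $\square$

## 6. ALGORITHMS ATTAINING THE BOUND

### 6.1 Two Standard Facts

We include short proofs of the following facts to cover our range of $p$.

**Lemma 6.**
Fix $0<\delta<y\le1$. W.h.p. the following hold.

(a) Every set of at least $n^y$ vertices contains a clique of size $\lfloor(2y-\delta)\ell\rfloor$.

(b) For every ordering of every subset of $V$, GCC creates fewer than $2\lceil n^y\rceil$ classes of size at most $(y-\delta)\ell$.

**Proof.**
Put $N=\lceil n^y\rceil$ and $t=\lfloor(2y-\delta)\ell\rfloor$. By Janson's inequality [15, Chapter 2], a fixed $N$-set has no $t$-clique with probability at most $\exp(-1/(2\sigma))$, where

$$\sigma=\sum_{i=2}^t\frac{\binom ti\binom{N-t}{t-i}}{\binom Nt}\,p^{-\binom i2}\le\sum_{i=2}^t\Big(\frac{t^2p^{-(i-1)/2}}{N}\Big)^i .$$

The expression in parentheses is at most $n^{-\delta/2+o(1)}$ for all $i$, and it is $N^{-1+o(1)}$ for bounded $i$. Hence $\sigma\le N^{-2+o(1)}$. A union bound over at most $n^N$ sets proves (a).

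If (b) fails, take the first $N$ small classes and one vertex from each of the next $N$. None of these vertices is adjacent to all members of any of the first $N$ classes. For a fixed choice of the sets and vertices, this has probability at most $(1-n^{-y+\delta})^{N^2}\le\exp(-Nn^\delta)$. There are $\exp(O(NL^2))$ choices. $\square$

### 6.2 Learning Prescribed Edges from GCC

Placing two vertices at the start of a permutation reveals whether they are adjacent. We need to learn many prescribed pairs in one evaluation, although most vertices are absorbed by earlier classes.

We use the following case of the tail bound of Gavinsky, Lovett, Saks and Srinivasan [13]. Suppose that a family of events is determined by independent variables, each event has probability at most $q<1/4$, and each variable affects at most a fraction $\kappa$ of the events. Then at least half of the events occur with probability at most $(4q)^{1/(2\kappa)}$.

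**Lemma 7.**
W.h.p. $G$ has the following property. Given any set of vertex pairs of maximum degree $D\ge1$, which may depend on $G$, a randomized procedure with $O(DL^8)$ evaluations determines which of them are edges. It fails with probability $o(1)$.

**Proof.**
Choose a constant $C$ with $3\ell\le CL$. Fix disjoint pairs $(u_1,v_1),\dots,(u_h,v_h)$ and condition on which of them are edges. Run GCC on a permutation starting with $u_1,v_1,\dots,u_h,v_h$.

Call pair $i$ *exposed* if neither of its vertices fits into a class present just before $u_i$ is processed. In that case $u_i$ opens a class, and $v_i$ either joins it or opens another. The output then shows whether $u_iv_i\in E$.

Let $\rho_i=\prod_B(1-p^{|B|})$, where the product is over the classes present just before $u_i$. Given the edges among the earlier vertices, pair $i$ is exposed with probability $\rho_i^2$. It opens at least one class with probability at most $2\rho_i/(1-p_0)$. To see this, note that $u_i$ opens a class with probability $\rho_i$. If it joins a class instead, $v_i$ can open one only if all the other classes reject it, which has probability at most $\rho_i/(1-p_0)$.

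For indicators $X_i$ with conditional probabilities $q_i$, both $\exp\sum_i(X_i-2q_i)$ and $\exp\sum_i(q_i/2-X_i)$ have expectation at most 1. Suppose that the $2h$ vertices span no clique larger than $CL$. Then at least $h/(CL)$ pairs open a class. By the first exponential bound, except on an event of probability $e^{-h/(2CL)}$,

$$\sum_i\rho_i\ge\frac{(1-p_0)h}{8CL},\qquad\text{and so}\qquad\sum_i\rho_i^2\ge\frac{4ch}{L^2},\quad c=\Big(\frac{1-p_0}{16C}\Big)^2 .$$

By the second bound, at least $ch/L^2$ pairs are then exposed, except on an event of probability $e^{-ch/L^2}$. Call the sequence *bad* if it spans no clique larger than $CL$ and yet has fewer than $ch/L^2$ exposed pairs. We have shown that it is bad with probability at most $q=2e^{-ch/L^2}$.

Now fix a sequence of $m\ge L^8$ disjoint pairs, again conditioning on which of them are edges, and put $h=\lceil m/L^4\rceil$. Each remaining edge variable affects at most a fraction $(h/m)^2$ of the subsequences of length $h$. So at least half of these subsequences are bad with probability at most

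$$(4q)^{(m/h)^2/2}=\exp(-\Omega(mL^2)).$$

There are at most $n^{2m}$ sequences of length $m$. Thus w.h.p. this happens for no sequence, and $G$ has no clique larger than $CL$.

For such a graph, split the given pairs into at most $2D$ matchings and treat each separately. While $m\ge L^8$ of its pairs are undecided, put a random subsequence of $h$ of them first and evaluate. With probability at least $1/2$, this decides at least a fraction $c/L^6$ of them. After $O(L^7)$ successes, fewer than $L^8$ pairs remain, and we decide these one by one. With probability $1-e^{-\Omega(L^8)}$, the matching takes $O(L^8)$ evaluations. $\square$

### 6.3 The Two Strategies

**Proof of Theorem 1(b).**
For $\gamma=0$, one evaluation suffices by Lemma 6(b), with $y$ close to 1 and $\delta$ small.

Let $\gamma>0$ and fix $0<\varepsilon<\gamma/20$. For each $\theta\in\{2\gamma,\,1+\gamma/2\}$, we use $O(n^{\gamma+5\varepsilon})$ evaluations to find disjoint cliques of size at least $(\theta-12\varepsilon)\ell$ that cover all but $O(\varepsilon n)$ vertices.

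This is enough. By Lemma 6(b) with $y=1/2$ and $\delta=1/4$, one evaluation with the uncovered vertices first splits them into $O(\varepsilon n/\ell)$ cliques. A final evaluation, with all cliques listed consecutively, returns at most $(1+O(\varepsilon))n/(\theta\ell)$ classes. We then let $\varepsilon$ tend to 0 sufficiently slowly.

*First strategy: $\theta=2\gamma$.* Split $V$ into parts of sizes between $\lfloor n^\gamma\rfloor$ and $2n^\gamma$, and learn all pairs inside the parts by Lemma 7. By Lemma 6(a), we can remove cliques of size $\lfloor(2\gamma-3\varepsilon)\ell\rfloor$ from each part until fewer than $n^{\gamma-\varepsilon}$ of its vertices remain. This leaves $o(n)$ vertices.

*Second strategy: $\theta=1+\gamma/2$.* Put $a=1-\gamma/2$, so that $\theta=a+\gamma$. We use Algorithm 1.

**Algorithm 1: Covering by Extension of Seeds**

1. Split $V$ into $V'$ and $V''$, where $V'$ has $(a/\theta+o(1))n$ vertices and consists of *groups* of $\lceil n^a\rceil$ vertices.
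2. For each group, evaluate a fixed permutation that starts with it. Among the classes formed on the group itself, those with size between $(a-2\varepsilon)\ell$ and $(a+2\varepsilon)\ell$ are *seeds*.
3. Split the seeds of each group into $O(n^{2\varepsilon})$ *batches* of at most $n^{a-2\varepsilon}/2$ seeds.
4. For each batch, make $\lceil n^{\gamma/2+3\varepsilon}\rceil$ evaluations. Each starts with the seeds of the batch in their order of creation, followed by $V''$ in a fresh random order. Let $Q(B)$ be the set of vertices of $V''$ that are seen to join seed $B$.
5. Learn all pairs inside each $Q(B)$ by Lemma 7.
6. While possible, extend an unused seed $B$ by a clique of $\lfloor(\gamma-9\varepsilon)\ell\rfloor$ unused vertices of $Q(B)$.

*The seeds cover almost all of $V'$.* By Lemma 6(b), each group has $O(n^{a-\varepsilon})$ classes that are too small. A given vertex of a group joins a class of current size at least $(a+\varepsilon)\ell$ with probability at most $\lceil n^a\rceil n^{-a-\varepsilon}\le2n^{-\varepsilon}$. By Markov's inequality, w.h.p. at most $n^{1-\varepsilon/2}$ classes are too large. All classes have size at most $3\ell$, so the seeds miss $o(n)$ vertices of $V'$.

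*The number of evaluations.* Condition on the edges inside $V'$, which determine the seeds. By (1), w.h.p. every seed has at most $D=6n^{\gamma/2+2\varepsilon}$ common neighbors in $V''$, and every vertex of $V''$ is a common neighbor of at most $D$ seeds. The pairs in step 5 then have maximum degree at most $D^2$. There are $O(n^{\gamma/2+2\varepsilon})$ batches. So the algorithm makes $O(n^{\gamma+5\varepsilon})$ evaluations.

*What step 4 finds.* Let $P(B)$ be the set of vertices of $V''$ that are common neighbors of $B$ and of no other seed in its batch. Each vertex of $V''$ lies in $P(B)$ with probability at least $n^{-a-2\varepsilon}/2$.

In step 4, GCC first reproduces the seeds of the batch, because each vertex of a later seed has a non-neighbor in every earlier one. A vertex $w\in P(B)$ then joins $B$ whenever it precedes the other common neighbors of $B$ in $V''$. This has probability at least $1/D$ in each evaluation. Hence w.h.p. $P(B)\subseteq Q(B)$ for all seeds $B$.

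*Step 6 covers almost everything.* Put $m=\lceil n^{1-\varepsilon}\rceil$. Fix $m$ seeds and an $m$-set $W\subseteq V''$. Within a batch, the sets $P(B)$ are disjoint. So the sum of $|P(B)\cap W|$ over the chosen seeds is a sum of independent indicators, one for each vertex of $W$ and each batch. Its mean is at least

$$m^2n^{-a-2\varepsilon}/2\ge n^{1+\gamma/2-4\varepsilon}/2 .$$

Since $\gamma/2>4\varepsilon$, the lower-tail Chernoff bound allows a union bound over all of the at most $4^n$ choices. Thus w.h.p. every such sum is at least half its mean. For every choice, some chosen seed therefore has $|P(B)\cap W|\ge n^{\gamma/2-4\varepsilon}$. By Lemma 6(a), this intersection contains a clique of the size needed in step 6.

Consequently, step 6 stops only when fewer than $m$ seeds or fewer than $m$ vertices of $V''$ are unused. The number of extended seeds is then at least

$$\min\Big\{\frac{|V'|-o(n)}{(a+2\varepsilon)\ell}-m,\;\frac{|V''|-m}{\gamma\ell}\Big\}\ge(1-O(\varepsilon))\frac n{\theta\ell}.$$

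Each has at least $(\theta-12\varepsilon)\ell$ vertices, so together they cover all but $O(\varepsilon n)$ vertices. $\square$

## 7. CONCLUSION AND DISCUSSION

We have determined the efficiency of the order-based representation on $G(n,p)$ for $n^{-o(1)}\le p\le p_0<1$. To improve on a single greedy run by an asymptotic factor $c\in(1,2]$, the necessary and sufficient number of evaluations is

$$n^{\min\{2(c-1),\;c/2\}+o(1)}.$$

Up to $c=4/3$, extending greedy seeds attains this exponent. From that point on, it is attained by learning parts of the graph completely. By complementation, for constant $p$ the same law holds for order-based coloring of $G(n,1-p)$.

The lower bound applies to IG started from a random permutation, with any mixture of random, reverse and largest-first reorderings. After $n^{o(1)}$ iterations, it w.h.p. still uses $(2+o(1))\vartheta(G)$ cliques. This is consistent with the experiments in [3], where the iteration limit was comparable to $n$ or larger. Theorem 2 also applies outside the order-based setting, to any search that sees the graph only by asking whether a vertex fits into a set. Negative answers are free in that bound.

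Two limitations remain. First, heuristics that read vertex degrees directly, such as largest-degree-first ordering, are outside the model. Second, Theorem 1(b) uses specially designed algorithms and gives no guarantee for IG itself. Whether IG improves on one greedy run by a constant factor in polynomially many iterations is not settled here.
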